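\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cov}{\operatorname{cov}}

\title{A short proof of the limit theorems for marginal distributions estimated from unordered pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumitrescu and Harcourt proved a Glivenko--Cantelli theorem and a functional central limit theorem for estimators of two marginal distributions observed through unordered pairs. We derive both from one exact identity, obtained by evaluating a factorised empirical quadratic at the true marginals. The proof takes no derivatives and needs no bound on a discriminant or a square root. We also specify the joint law of the two Gaussian processes in the limit, and an example shows why this is necessary.
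\end{abstract}

\noindent {\em Keywords}: empirical process; estimating equation; functional central limit theorem; unordered pairs.

\noindent {\em AMS Classification}: Primary 62G30; Secondary 62G20.

\section{Introduction}

The empirical distribution function of an i.i.d.\ sample converges uniformly to the underlying distribution, and its error, multiplied by $n^{1/2}$, converges weakly to a time-changed Brownian bridge. Suppose, however, that each observation consists of two independent measurements, with distributions $F_1$ and $F_2$, whose labels have been lost. The two marginal empirical distributions are then unavailable, although those of the minima and of the maxima can still be computed.

Tests of $F_1=F_2$ in this setting were studied in \cite{DK}, where applications to homologous chromosomes and to blinded trials are described. For anonymous bids in auctions, Lamy \cite{Lamy} recovered the values of the marginal distributions as the roots of a polynomial. For pairs the polynomial is quadratic, and Dumitrescu and Harcourt \cite[Theorems 3.1 and 3.3]{DH} showed that its empirical roots are uniformly consistent and asymptotically Gaussian on the set where $F_1$ and $F_2$ are separated. Their proofs start from the quadratic formula. Consistency comes from uniform continuity, and the limit law from a bivariate Taylor expansion whose Hessian is bounded at a random intermediate point. One could use the functional delta method instead, after checking the Hadamard differentiability of the same formula.

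Recently, Hlibiciuc and Leahu \cite[Proposition 5.2]{HL} gave a finite-sample bound which also yields consistency. They control the discriminant through its partial derivatives, rationalise a difference of square roots and add the error of the midpoint. That proposition does not address the limit law.

In this article, we prove both theorems of \cite{DH} from the quadratic equation itself, without solving it. The empirical polynomial is negative halfway between the true roots, so its own roots lie on opposite sides of that point. Its value at a true root is linear in the empirical distributions, and equals the estimation error times a factor bounded away from zero. This gives existence, consistency and the limit law, for both estimators at once. As in \cite{DH}, the probabilistic input consists of the Glivenko--Cantelli and Donsker theorems.

Both devices are classical in other settings. Locating a root by a change of sign is standard for estimating equations (see e.g.\ \cite[Lemma 5.10]{vdV}), and dividing the value of a polynomial by its remaining factors underlies the Weierstrass--Durand--Kerner root-finding method \cite{Kerner}. The estimators and the two limit theorems are due to \cite{DH}; our contribution is the shorter proof.

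\section{Estimation of the marginal distributions}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d.\ pairs, where $X$ and $Y$ are independent, with distribution functions $F_1$ and $F_2$. Continuity of $F_1$ and $F_2$, assumed in \cite{DH}, will not be needed. The variables $U=\min\{X,Y\}$ and $V=\max\{X,Y\}$ have distribution functions
\[
F^{(1)}=F_1+F_2-F_1F_2,\qquad F^{(2)}=F_1F_2 .
\]
One observes $U_i=\min\{X_i,Y_i\}$ and $V_i=\max\{X_i,Y_i\}$, $1\le i\le n$, and hence
\[
F_n^{(1)}(x)=\frac1n\sum_{i=1}^n\ind{U_i\le x},\qquad F_n^{(2)}(x)=\frac1n\sum_{i=1}^n\ind{V_i\le x}.
\]
The aim is to estimate $G_1=\min\{F_1,F_2\}$ and $G_2=\max\{F_1,F_2\}$ on the separation set\footnote{The condition printed in \cite{DH} contains an infimum over $\mathbb R$, which is always zero. The set given here is the one used in the proofs there.}
\[
\cS=\{x\in\mathbb R:\ |F_1(x)-F_2(x)|\ge m\},
\]
where $m\in(0,1)$ is fixed and $\cS$ is assumed nonempty. We write $\|f\|_{\cS}=\sup_{x\in\cS}|f(x)|$ and usually omit the argument $x$.

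For each $x$, consider the polynomials
\begin{align*}
p(z)&=z^2-\{F^{(1)}+F^{(2)}\}z+F^{(2)}=(z-G_1)(z-G_2),\\
p_n(z)&=z^2-\{F_n^{(1)}+F_n^{(2)}\}z+F_n^{(2)} .
\end{align*}
Their difference is
\begin{equation}\label{diff}
p_n(z)-p(z)=(1-z)\{F_n^{(2)}-F^{(2)}\}-z\{F_n^{(1)}-F^{(1)}\}.
\end{equation}

Let $\Omega_n$ be the event that $p_n$ has real roots for every $x\in\cS$. On this event, the estimators $G_{1n}\le G_{2n}$ of \cite{DH} are exactly these roots, which are written there by means of the quadratic formula. Where the roots are not real, one may take their common real part; the choice does not affect the results below.

\section{Uniform consistency and limiting distribution}

The Glivenko--Cantelli theorem \cite[Theorem 19.1]{vdV}, applied to the minima and to the maxima, states that
\begin{equation}\label{GC}
\varepsilon_n:=\max_{r=1,2}\ \sup_{x\in\mathbb R}|F_n^{(r)}(x)-F^{(r)}(x)|\longrightarrow0\quad\mbox{almost surely}.
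\end{equation}

\begin{theorem}\label{consistency}
With probability one,
\begin{itemize}
\item[{\rm (i)}] $\Omega_n$ occurs for all sufficiently large $n$;
\item[{\rm (ii)}] $\|G_{1n}-G_1\|_{\cS}\to0$;
\item[{\rm (iii)}] $\|G_{2n}-G_2\|_{\cS}\to0$.
\end{itemize}
More precisely, whenever $\varepsilon_n<m^2/4$, the event $\Omega_n$ occurs and
\begin{equation}\label{bound}
\|G_{jn}-G_j\|_{\cS}\le 2\varepsilon_n/m,\qquad j=1,2 .
\end{equation}
\end{theorem}

\noindent{\bf Proof.}
By \eqref{GC}, it suffices to prove the last assertion. Suppose that $\varepsilon_n<m^2/4$ and fix $x\in\cS$. By \eqref{diff}, $|p_n(z)-p(z)|\le\varepsilon_n$ for $0\le z\le1$. At the midpoint $c=(G_1+G_2)/2$ we have $p(c)\le-m^2/4$, so $p_n(c)<0$. Being a monic quadratic, $p_n$ therefore has real roots $G_{1n}<c<G_{2n}$.

Let $\{j,k\}=\{1,2\}$. Evaluating $p_n(z)=(z-G_{1n})(z-G_{2n})$ at $z=G_j$ gives
\begin{equation}\label{key}
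p_n(G_j)=(G_{jn}-G_j)(G_{kn}-G_j).
\end{equation}
Here $|p_n(G_j)|\le\varepsilon_n$, because $p(G_j)=0$. Also $|G_{kn}-G_j|\ge|c-G_j|\ge m/2$, because $c$ lies between $G_j$ and $G_{kn}$. This proves \eqref{bound}. \hfill$\Box$

\begin{remark}
{\rm (a) The index from which $\Omega_n$ occurs is random, as it is in the argument of \cite{DH}. In general, (i) cannot be read as $\pr(\Omega_n)=1$ for large $n$. Indeed, let $n\ge2$ and suppose that $0<G_1(x)<G_2(x)<1$ at some $x\in\cS$. With positive probability $V_1\le x<\min\{U_2,\ldots,U_n\}$, and then $p_n(z)=z^2-2z/n+1/n$ has no real root.

(b) The threshold $m^2/4$ and the order $\varepsilon_n/m$ agree with \cite[Proposition 5.2]{HL}. Since \eqref{bound} is deterministic, $m$ may depend on $n$. If $n^{1/4}m_n\to\infty$ then, by \eqref{Donsker} below, the roots are real on $\{|F_1-F_2|\ge m_n\}$ with probability tending to one, and their uniform error there is $O_P(n^{-1/2}/m_n)$. This covers \cite[Remark 3.2(b)]{DH}.}
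\end{remark}

We turn to the limit law. Since $F^{(1)}+F^{(2)}=G_1+G_2$ and $[\{F^{(1)}+F^{(2)}\}^2-4F^{(2)}]^{1/2}=G_2-G_1$, the four coefficients defined on $\cS$ in \cite{DH} are
\[
h^{1\pm}=1\pm\frac{G_1+G_2}{G_2-G_1},\qquad h^{2\pm}=1\pm\frac{G_1+G_2-2}{G_2-G_1}.
\]

Let $\ell^\infty(T)$ be the space of bounded functions on $T$ with the supremum norm. We write $\Rightarrow$ for weak convergence in this norm, with the usual convention on outer probabilities \cite[Chapter 18]{vdV}. For c\`adl\`ag processes it implies weak convergence in the coarser Skorokhod topology. With $v_n^{(r)}=n^{1/2}(F_n^{(r)}-F^{(r)})$, Donsker's theorem gives
\begin{equation}\label{Donsker}
(v_n^{(1)},v_n^{(2)})\Rightarrow(v_{F^{(1)}},v_{F^{(2)}})\ \mbox{ in }\ell^\infty(\mathbb R)^2,\quad\mbox{and hence}\quad\varepsilon_n=O_P(n^{-1/2}).
\end{equation}
The convergence is joint for the usual reason. Each coordinate is asymptotically tight \cite[Theorem 19.3]{vdV}, hence so is the pair, and the finite-dimensional distributions converge by the multivariate central limit theorem (see \cite[Lemma 1.4.3 and Theorem 1.5.4]{vdVW}). The limit is centred Gaussian, with the covariances of the indicators $\ind{U\le x}$ and $\ind{V\le y}$. Thus $v_{F^{(r)}}$ is a Brownian bridge in time $F^{(r)}$, and
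\begin{equation}\label{cross}
\cov\{v_{F^{(1)}}(x),v_{F^{(2)}}(y)\}=\pr(U\le x,V\le y)-F^{(1)}(x)F^{(2)}(y).
\end{equation}
In \cite{DH} the two convergences are stated separately, with the same letter for both bridges. Section \ref{example} shows that the bridges cannot in general be taken equal.

\begin{theorem}\label{clt}
The following limits hold jointly in $\ell^\infty(\cS)$, as $n\to\infty$:
\begin{align*}
{\rm (i)}\quad n^{1/2}(G_{1n}-G_1)&\Rightarrow\frac{(1-G_1)v_{F^{(2)}}-G_1v_{F^{(1)}}}{G_2-G_1}
=\frac12\left(h^{1-}v_{F^{(1)}}+h^{2-}v_{F^{(2)}}\right),\\
{\rm (ii)}\quad n^{1/2}(G_{2n}-G_2)&\Rightarrow\frac{(1-G_2)v_{F^{(2)}}-G_2v_{F^{(1)}}}{G_1-G_2}
=\frac12\left(h^{1+}v_{F^{(1)}}+h^{2+}v_{F^{(2)}}\right).
\end{align*}
\end{theorem}

\noindent{\bf Proof.}
Let $\{j,k\}=\{1,2\}$. By \eqref{diff} and $p(G_j)=0$,
\[
W_{jn}:=\frac{n^{1/2}p_n(G_j)}{G_k-G_j}=\frac{(1-G_j)v_n^{(2)}-G_jv_n^{(1)}}{G_k-G_j}.
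\]
The coefficients of $v_n^{(1)}$ and $v_n^{(2)}$ are fixed functions bounded by $1/m$ on $\cS$. By \eqref{Donsker} and the continuous mapping theorem, $(W_{1n},W_{2n})$ converges to the stated limits.

When $\varepsilon_n<m^2/4$, write the last factor in \eqref{key} as $(G_k-G_j)+(G_{kn}-G_k)$ and apply \eqref{bound} to obtain
\[
\left\|W_{jn}-n^{1/2}(G_{jn}-G_j)\right\|_{\cS}
=n^{1/2}\left\|\frac{(G_{1n}-G_1)(G_{2n}-G_2)}{G_2-G_1}\right\|_{\cS}
\le\frac{4n^{1/2}\varepsilon_n^2}{m^3}.
\]
Since $\varepsilon_n=O_P(n^{-1/2})$, this inequality holds with probability tending to one and its right side tends to zero in probability. Such a difference does not change a weak limit \cite[Theorem 18.10(iv)]{vdV}. \hfill$\Box$

\section{Limiting covariance and an example}\label{example}

This section is not used in the proofs above. Denote the two limits in Theorem \ref{clt} by $W_1$ and $W_2$, and put $d=G_2-G_1$. The process $W_j$ has the same covariance as $W_{jn}$, for any $n$, and this can be read from the product form
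\[
p_n(z)=\frac1n\sum_{i=1}^n\left(z-\ind{X_i\le x}\right)\left(z-\ind{Y_i\le x}\right).
\]
Let $x\le y$ be points of $\cS$ at which $F_1-F_2$ has the same sign. After interchanging $X$ and $Y$ if necessary, $G_j=F_1$ and $G_k=F_2$ at both points. Then
\begin{align*}
\mathrm E\left[\{G_j(x)-\ind{X\le x}\}\{G_j(y)-\ind{X\le y}\}\right]&=G_j(x)\{1-G_j(y)\},\\
\mathrm E\left[\{G_j(x)-\ind{Y\le x}\}\{G_j(y)-\ind{Y\le y}\}\right]&=G_k(x)\{1-G_k(y)\}+d(x)d(y),
\end{align*}
and the independence of $X$ and $Y$ gives
\begin{equation}\label{covW}
\cov\{W_j(x),W_j(y)\}=G_j(x)\{1-G_j(y)\}\left[1+\frac{G_k(x)\{1-G_k(y)\}}{d(x)d(y)}\right].
\end{equation}
The factor before the bracket is the covariance of the empirical process one would use if the labels were known.

Consider now the first simulation model of \cite{DH}, $F_1(t)=t$ and $F_2(t)=t^2$ on $[0,1]$, with $m=1/5$, $x=1/3$ and $y=1/2$. Formula \eqref{covW} gives $1/3$ for $j=1$ and $5/12$ for $j=2$.

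Suppose that one took $v_{F^{(r)}}=B\circ F^{(r)}$, $r=1,2$, with a single Brownian bridge $B$. The probability in \eqref{cross} would be replaced by $\min\{F^{(1)}(x),F^{(2)}(y)\}=1/8$, whereas
\[
\pr(U\le x,V\le y)=F^{(2)}(y)-\{F_1(y)-F_1(x)\}\{F_2(y)-F_2(x)\}=\frac18-\frac5{216}.
\]
The other three covariances entering $\cov\{W_j(x),W_j(y)\}$ would be unchanged; for the remaining cross term this is because $V\le x$ implies $U\le y$. Since $h^{1-}(x)h^{2-}(y)/4=-3/2$ and $h^{1+}(x)h^{2+}(y)/4=-3$, one would obtain $43/144$ and $25/72$ instead of $1/3$ and $5/12$. Both parts of the functional limit theorem would therefore be false with a single bridge, which is why the theorem must be read with the joint law \eqref{cross}.

\end{document}
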